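# Linear Bellman Complete MDPs Are Tabular with Two Actions, but Not with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Bellman completeness strictly generalizes the linear MDP model when the features are held fixed. We ask whether it remains more general when the states, features and horizon may all be changed, provided the optimal value of every linear reward is preserved. The answer depends on the number of actions.

With two actions, every linear Bellman complete MDP of dimension $d$ and horizon $H$ is $\varepsilon$-equivalent to a tabular MDP with $\mathrm{poly}(d,H,1/\varepsilon)$ states. This holds for stochastic transitions, needs no bound on parameter norms, and extends to features that are affine in an action taken from a box or a ball. For two actions and deterministic transitions the correspondence is exact: each trajectory is an occupancy measure of a tabular MDP with at most $d$ states per layer.

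With three actions, we construct a deterministic linear Bellman complete MDP with $H=O(d)$ for which every tabular, linear or low-rank MDP of inverse-polynomial accuracy has size $2^{\Omega(\sqrt d)}$.

## 1 Introduction

Function approximation allows reinforcement learning (RL) to handle problems whose states cannot be listed. Its theory is organized around increasingly permissive structural conditions: tabular MDPs, linear MDPs (Jin et al., 2020), and linear Bellman complete MDPs (Zanette et al., 2020). Each is meant to admit decision problems that the previous one cannot describe.

**Linear Bellman completeness.** An MDP with features $\phi_h(x,a)\in\mathbb R^d$ is linear Bellman complete if value iteration maps linear functions of the features to linear functions of the features. Efficient exploration under this condition has required new techniques. Golowich and Moitra (2024) handled a constant number of actions under a bound on parameter norms. Wu et al. (2024) and Mhammedi, Rakhlin and Okolo (2026) handled deterministic transitions without that bound, the latter using only maximization over actions. Fan (2026) handled stochastic transitions and arbitrary finite action sets under the bound.

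**The representational question.** Much less is known about which problems these algorithms cover. The standard evidence that the condition is new is an MDP that is complete for features in which its transitions are not linear (Zanette et al., 2020, Proposition 3). That example does not exclude a small description of the same planning problem in terms of other states.

The deterministic setting of Mhammedi et al. makes the issue concrete. A deterministic linear MDP has at most $d$ successor states per layer, while a deterministic complete MDP can have exponentially many. These authors also identify, as an obstacle to earlier exploration methods, that complete MDPs come with no decomposition of states by reachability. This leads to the following question.

> *Does every linear Bellman complete MDP have a small tabular or linear MDP hidden in it, possibly on a different state space?*

**Our setting and contributions.** We call a second MDP an *$\varepsilon$-model* of the first if their optimal values agree within $\varepsilon$ for every bounded linear reward. The model may have its own states, actions and horizon. We answer the question for every number of actions.

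- *Two actions, deterministic transitions (Theorem 4.1).* There is a stochastic tabular MDP with at most $d$ states per layer whose occupancy measures under deterministic policies are exactly the trajectories of the original MDP. This classifies the two-action case of the setting of Mhammedi et al. One consequence is that a one-dimensional, four-step control problem has no complete features of any finite dimension.
- *Two actions, stochastic transitions (Theorem 4.2).* There is a tabular $\varepsilon$-model with $\widetilde O(d^5H^5/\varepsilon^2)$ states and horizon $H$. The same holds for continuous actions from a box or a Euclidean ball, if the features are affine in the action.
- *Three or more actions (Theorem 4.3).* Already for deterministic transitions, models of inverse-polynomial accuracy can require size $2^{\Omega(\sqrt d)}$. The bound applies to linear and low-rank MDPs with infinite state spaces and long horizons.

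These results concern what completeness can represent. They are not learning algorithms, and the model in Theorem 4.2 is built from knowledge of the MDP.

**Organization.** Section 2 gives the definitions. Section 3 explains the approach and its obstacles. Section 4 states the results. Related work and all remaining proofs are in the appendix.

## 2 Preliminaries

An MDP $\mathcal M$ has horizon $H$, measurable state spaces $\mathcal X_h$, an action space $\mathcal A$, transition kernels $P_h$, and bounded measurable features $\phi_h:\mathcal X_h\times\mathcal A\to\mathbb R^d$. We assume that each set $\phi_h(x,\mathcal A)$ is compact and that maximizers of linear functions over it can be selected measurably. We treat the initial distribution as the transition from a single pair at layer $0$, with feature $\phi_0=1$ and no reward.

Write $\sigma_K(\theta)=\max_{y\in K}\langle\theta,y\rangle$ for the support function of a compact set $K$. Let $K_h(x)=\operatorname{conv}\phi_h(x,\mathcal A)$, and let $\mathcal Y_h$ be the closed convex hull of all features at layer $h$.

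**Definition 2.1 (Linear Bellman completeness).** The MDP is linear Bellman complete if, for every $h<H$ and $\theta\in\mathbb R^d$, the function
$$(x,a)\mapsto \mathbb E\big[\sigma_{K_{h+1}(x_{h+1})}(\theta)\mid x_h=x,\ a_h=a\big]$$
is linear in $\phi_h(x,a)$.

By scaling $\theta$, this is equivalent to the definition used by Mhammedi et al. Let $\mathcal B$ be the set of $w=(w_1,\dots,w_H)$ such that $|\langle w_h,y\rangle|\le1$ for all $h$ and $y\in\mathcal Y_h$. The optimal value for $w$ is
$$J(w)=\sup_\pi\mathbb E^\pi\sum_{h=1}^H\langle w_h,\phi_h(x_h,a_h)\rangle .$$

**Definition 2.2 (Models and their size).** Let $\mathcal M'$ be a finite-horizon MDP with finitely many actions and vector rewards $\psi_t(z,b)\in\mathbb R^{dH}$. Let $J'(w)$ be its optimal value under the scalar rewards $\langle w,\psi_t\rangle$. We call $\mathcal M'$ an *$\varepsilon$-model* of $\mathcal M$ if
$$|J(w)-J'(w)|\le\varepsilon\qquad\text{for all }w\in\mathcal B .$$
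It is *exact* if $\varepsilon=0$. Its *rank* is the largest dimension, over steps $t$, of the linear span of the measures $P'_t(\cdot\mid z,b)$. Its *size* is the maximum of its horizon, its number of actions, its rank, and $\sup_{w\in\mathcal B,t,z,b}|\langle w,\psi_t(z,b)\rangle|$.

The function $J$ is the support function of the set of achievable feature expectations. An $\varepsilon$-model therefore reproduces that entire set, up to error $\varepsilon$ against every reward in $\mathcal B$. A tabular MDP with $S$ states has rank at most $S$. A linear or low-rank MDP has rank at most its dimension. Actions must be counted in the size, since otherwise a one-step model could use one action per policy.

A *zonoid* is a Hausdorff limit of finite Minkowski sums of line segments.

**Assumption 2.1 (Zonoid action sets).** Every $K_h(x)$ is a zonoid.

This holds whenever $|\mathcal A|=2$, since $K_h(x)$ is then a segment. It also holds when $\mathcal A$ is a box or a Euclidean ball and $\phi_h(x,a)$ is affine in $a$. The dependence on $x$ is unrestricted.

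**Goal.** We want to determine when $\varepsilon$-models of size $\mathrm{poly}(d,H,1/\varepsilon)$ exist.

**Additional notation.** We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Norms without a subscript are Euclidean. In an acyclic tabular MDP, the *occupancy measure* $\mu(z,b)$ of a policy is the probability that it visits $z$ and plays $b$.

## 3 Framework and Challenges

**Completeness as a linear control system.** Fix a pair with feature $y$ at layer $h-1$, and average the sets $K_h(x')$ over its successors. Completeness says that the support function of this average is linear in $y$. Expected features thus evolve as a deterministic control system, in which the set of possible next values depends linearly on the current value. Turning this system into a tabular MDP raises three questions.

1. Can the choice of the next value be split into binary decisions whose weights are linear in $y$?
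2. Can the signed linear dynamics be replaced by transition probabilities?
3. Can infinitely many decisions be replaced by a few, without errors growing across layers?

**Splitting the decision.** A zonoid is a weighted sum or integral of segments, and the weights are unique. Uniqueness forces them to be linear in $y$. For two actions and deterministic transitions, each feature produces a single segment. A basis of $d$ features then determines all segment directions, so there are at most $d$ of them.

**Finding probabilities.** The weight of a later decision is a linear function of the trajectory, and we may regard it as a cost. This cost equals its minimum possible value plus the gaps incurred by earlier decisions. The gaps are nonnegative. After rescaling, they are the transition probabilities of the tabular MDP.

**The compounding challenge.** With stochastic transitions we must sample the segment directions. Sampling error can move the system outside $\mathcal Y_h$, where later weights may be negative. We prevent this by contracting slightly toward the centroid of $\mathcal Y_h$ at each layer. The errors then add across layers.

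**What a third action changes.** Sums of triangles and segments have no unique decomposition. A triangle can depend on two earlier decisions additively, although the dependence cannot be divided into two convex parts. Our lower bound places such triangles on the edges of an expander.

## 4 Tabular Models and Their Limits

**Box systems.** Fix a starting layer $s\in\{0,1\}$. For each $h>s$, a *box system* specifies an affine map $F_h$ and a finite set $Z_h$. Each $z\in Z_h$ has a vector $v_z$ and an affine function $\ell_z$. A *run* consists of a starting point $y_s\in\mathcal Y_s$ and controls $\xi_z$ satisfying
$$y_h=F_h(y_{h-1})+\sum_{z\in Z_h}\xi_zv_z,\qquad |\xi_z|\le\ell_z(y_{h-1}).\tag{1}$$
The system is *invariant* if, for every $y_{h-1}\in\mathcal Y_{h-1}$, all the bounds $\ell_z(y_{h-1})$ are nonnegative and every permitted $y_h$ lies in $\mathcal Y_h$. We discard any $z$ whose bound is zero on all runs. Let $Z$ be the disjoint union of the remaining sets.

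**Lemma 4.1 (Invariant box systems are tabular).** For every invariant box system there is a tabular MDP with states $Z\cup\{\mathsf{end}\}$, actions $\pm1$, and the following properties.

1. From $Z_h$ it moves to a later set $Z_{h'}$ or to the absorbing state $\mathsf{end}$. Only its initial distribution depends on $y_s$.
2. There are constants $\kappa_z>0$ such that, for each $y_s$, the formula
$$\mu(z,b)=\kappa_z\,\frac{\ell_z(y_{h-1})+b\,\xi_z}{2},\qquad z\in Z_h,$$
is a bijection from runs to occupancy measures.
3. There are an affine map $o$ and vectors $\psi(z,b)$ such that every run satisfies
$$(y_1,\dots,y_H)=o(y_s)+\sum_{z,b}\mu(z,b)\psi(z,b).$$
For $w\in\mathcal B$, we have $|\langle w,o(y_s)\rangle|\le H$ and $|\langle w,\psi(z,b)\rangle|\le H|Z|$.

The proof is in Appendix B. When $s=0$, paying the constant $o(1)$ at the first step gives a horizon-$H$ MDP with exactly the optimal values of the box system.

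**Deterministic transitions.** Our first theorem describes individual trajectories, and so gives more than equality of values.

**Theorem 4.1 (Exact structure with two actions).** Let $\mathcal M$ be linear Bellman complete, with two actions and deterministic transitions. The initial state may be random.

1. At each layer $h\ge2$, the differences between the features of the two actions at successor states lie on at most $d$ lines through the origin.
2. There is a two-action tabular MDP with at most one state per line and layer, together with $\mathsf{end}$. There are also a decoder $\iota_h(x)$ into its states, weights $\omega_h(x)\ge0$, and signs $b_h(x,a)$ such that, for every trajectory of $\mathcal M$,
$$\mu(z,b)=\sum_{h=2}^H\omega_h(x_h)\,\mathbf 1\{\iota_h(x_h)=z,\ b_h(x_h,a_h)=b\}$$
is the occupancy measure of a deterministic policy. The initial distribution depends only on $\phi_1(x_1,a_1)$. For each $(x_1,a_1)$, every deterministic policy arises in this way.
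3. The feature sequence of the trajectory equals the expected vector return of that policy, plus an offset depending only on $\phi_1(x_1,a_1)$.

If the initial state is fixed, $\mathcal M$ has an exact two-action tabular model with horizon $H$ and at most $dH+1$ states.

The proof is in Appendix C. Conversely, every acyclic two-action tabular MDP is an exact model of a deterministic complete MDP of polynomial dimension and horizon. List its states in topological order, and keep as the deterministic state the vector $m$ of probability masses waiting at them. Step $i$ sends the mass $m_i$ along the chosen action. The feature records the new mass vector and the vector reward collected. The two available features are the endpoints of a segment $c(m)+m_i[-v,v]$, with $c$ linear and $v$ fixed. Its support function is linear in $m$, which gives completeness.

**Corollary 4.1.** Let $x_{h+1}=x_h+a_h$ with $a_h\in\{\pm1\}$, horizon $4$, initial states $I\subseteq[0,1]$, and final reward $x_4^2/16$. Any features that make this MDP complete and its reward linear have $d\ge|I|$. In particular, no finite-dimensional features suffice when $I$ is infinite.

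**Proof.** Since $x^2$ is linear in the features at layer $4$, so is $(x+a)^2$ at layer $3$. Backing up this function and its negative shows that $(|x+a|\pm1)^2$ are linear at layer $2$. Hence $|x+a|$ and $(x+a)^2+1$ are linear there. At $x=x_1+1$, their differences between the two actions form the vector $(2,4x)$. These vectors are pairwise nonparallel, so Theorem 4.1(1) gives the claim. ∎

**Stochastic transitions.** Here the number of directions can be infinite, but polynomially many of them suffice.

**Theorem 4.2 (Small tabular models).** Let $\mathcal M$ be linear Bellman complete and satisfy Assumption 2.1. For every $\varepsilon\in(0,1)$, it has a tabular $\varepsilon$-model with two actions, horizon $H$, and
$$S=O\!\left(\frac{d^5H^5}{\varepsilon^2}\log\frac{2dH}{\varepsilon}\right)$$
states. The size of this model is $O(HS)$.

The proof is in Appendix D. It also shows that planning in the underlying box system yields a $2\varepsilon$-optimal greedy policy for $\mathcal M$.

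**A three-action MDP.** There is a constant $\kappa>0$ such that, for every large even $n$, some $3$-regular graph on $[n]$ has at least $\kappa|A|$ edges leaving each vertex set $A$ with $|A|\le n/2$ (Bollobás, 1988). Fix such a graph and orient its edge set $E$ arbitrarily.

The MDP $\mathcal M_n$ has one layer per vertex, followed by one layer per edge. Its state records the bits chosen so far. At vertex $v$ the agent chooses $\alpha_v\in\{0,1\}$, with two of the three actions choosing $0$. The feature is $(1,\alpha_1,\dots,\alpha_v,0,\dots,0)\in\mathbb R^{n+3}$. At edge $e=(u,v)$ the feature is $(1,\alpha,s,p)$, where the action selects
$$(s,p)\in\{(0,0),\ (1,-\alpha_u),\ (1,\alpha_v)\}.$$
Thus $d=n+3$ and $H=5n/2$.

At a vertex layer, the maximum of a linear function over actions is affine in the earlier bits. The same is true at an edge layer, because
$$\max\{0,\ \theta-\alpha_u\theta',\ \theta+\alpha_v\theta'\}
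=\theta_++\alpha_u\big[(\theta+\theta'_-)_+-\theta_+\big]+\alpha_v\big[(\theta+\theta'_+)_+-\theta_+\big].$$
To check the identity, consider the two signs of $\theta'$. Hence $\mathcal M_n$ is linear Bellman complete. Dividing the features by $\sqrt d$ puts them in the unit ball and affects none of our statements.

**Proof sketch for the lower bound.** At a state of a putative model, define the *width* of $v$ as the range of values that the model can still contribute to the coordinate $\alpha_v$. All widths start near $1$ and end at $0$.

Run the model so as to imitate a trajectory with random bits $\alpha$. A state of a small model can be specialized to only a few of these bits. On the remaining edges, the triangle forces the widths of the endpoints to agree. By expansion, most widths agree. A single decision can reduce only a few widths, so the median width is a martingale. This is impossible, since it moves from $1$ to $0$.

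This argument handles exact models. An approximate model could spread its error over a very large number of steps. To exclude this, we show that a nearly driftless process with $S$ states and constant endpoints moves, up to small total error, in only $O(\log S)$ directions from each state. We subtract this motion and sum the median over dyadic time intervals. The loss is then logarithmic in the model's horizon.

**Theorem 4.3 (No small models with three actions).** There is a constant $c>0$ such that the following holds for every sufficiently large even $n$. The MDP $\mathcal M_n$ is linear Bellman complete, with three actions, deterministic transitions, a fixed initial state, $d=n+3$ and $H=5n/2$. Every $n^{-5}$-model of $\mathcal M_n$ has size at least
$$2^{c\sqrt n}.$$
Every exact tabular model has at least $2^{cn}$ step-state-action triples.

The proof is in Appendix E. The second bound is tight up to the constant $c$, since $\mathcal M_n$ itself has at most $2^n$ states per layer. Duplicating actions extends the theorem to every $|\mathcal A|\ge3$.

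---

# Appendix

# Part I: Additional Related Work

## A Related Work

**Comparisons between linear models.** Zanette et al. (2020) separate completeness from linear transitions for fixed features. Jin et al. (2020, Proposition 5.1) show, under mild conditions, that closure under the backups of all policies forces linear transitions. Weisz, György and Szepesvári (2023) turn linearly $q^\pi$-realizable MDPs into approximately linear MDPs by skipping states. Both of these results assume something about all policies, which completeness does not. The description of completeness through support functions of action sets is used by Golowich and Moitra (2024) and Fan (2026).

**Equivalence of MDPs.** Definition 2.2 is in the spirit of value equivalence (Grimm et al., 2020). The set it preserves is the finite-horizon analogue of a successor feature set (Brantley, Mehri and Gordon, 2021).

**Positive systems and zonoids.** Rantzer (2022) studies positive linear systems with state-dependent input bounds and linear value functions. Ohlin, Rantzer and Tegling (2024) prove an equivalence between a class of such systems and stochastic shortest path problems. This is the closest precedent for Lemma 4.1. They assume coordinates in which the nonnegative orthant is invariant, whereas we must construct such coordinates.

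The runs of a box system form a deformed product in the sense of Amenta and Ziegler (1999). Connections between linear programs on such polytopes and MDPs are known in the pivoting literature (see Klaus, 2012). Our elimination of negative coefficients resembles Proposition 3.2 of Hertrich and Loho (2024). Approximating a single zonoid by sampled segments goes back to Schechtman (1987) and Bourgain, Lindenstrauss and Milman (1989).

**Lower bounds for dynamic programming.** A tabular model computes a support function by maxima and nonnegative combinations, as an input-convex network does. Hertrich and Loho (2024) bound the size of such networks using extension complexity. Hertrich and Stargalla (2026) go beyond extension complexity, with exponential bounds for bipartite matchings and directed spanning trees. We know of no way to obtain those polytopes from small complete MDPs with few actions, so Theorem 4.3 requires a different construction.

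Three ideas in its proof have antecedents. Lemma E.1 is a sample compression argument (Littlestone and Warmuth, 1986) using barycentric spanners. It is a quantitative counterpart of the observation of Mhammedi et al. that a fresh sample usually lies in the span of earlier ones. Lemma F.2 uses the principle that martingale steps increase maximal correlation with a fixed random vector. The dyadic summation follows the logarithmic estimate for quasi-linear maps of Kalton (1978).

# Part II: Proofs

## B Proof of Lemma 4.1

For a run and $z\in Z_h$, write $\ell_z$ for $\ell_z(y_{h-1})$, and set $m(z,b)=(\ell_z+b\xi_z)/2\ge0$.

**Step 1: Nonnegative coefficients.** We claim that every affine function $f\ge0$ on $\mathcal Y_h$ satisfies, on all runs,
$$f(y_h)=f_0(y_s)+\sum_{z\in Z_{s+1}\cup\dots\cup Z_h}\ \sum_b f(z,b)\,m(z,b),\tag{2}$$
for an affine function $f_0\ge0$ on $\mathcal Y_s$ and constants $f(z,b)\ge0$.

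The case $h=s$ is trivial. Otherwise, let $\gamma_z$ be the linear part of $f$ evaluated at $v_z$, and choose $b_z\in\{\pm1\}$ with $\gamma_z=b_z|\gamma_z|$. Then $\gamma_z\xi_z=-|\gamma_z|\ell_z+2|\gamma_z|m(z,b_z)$. By (1),
$$f(y_h)=f'(y_{h-1})+\sum_{z\in Z_h}2|\gamma_z|\,m(z,b_z),\qquad f'=f\circ F_h-\sum_{z\in Z_h}|\gamma_z|\ell_z .$$
The affine function $f'$ is the value of $f$ after the permitted choice $\xi_z=-b_z\ell_z$. By invariance it is nonnegative on $\mathcal Y_{h-1}$. Induction proves (2).

Apply (2) to each $\ell_{z'}$. This gives the flow equations
$$m(z',+)+m(z',-)=p_0(z';y_s)+\sum_{z,b}m(z,b)\,p(z'\mid z,b).\tag{3}$$
All coefficients are nonnegative, and $p(z'\mid z,b)=0$ unless $z'$ is in a later layer than $z$.

Conversely, let $m\ge0$ solve (3), and put $\xi_z=m(z,+)-m(z,-)$. If these controls give a run through layer $h-1$, the right side of (3) equals $\ell_{z'}$ for $z'\in Z_h$. The controls at layer $h$ are therefore permitted. Thus runs correspond bijectively to nonnegative solutions of (3).

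**Step 2: Normalization.** Let $L_z>0$ be the maximum of $\ell_z$ over all runs. Working backward through the layers, define
$$W(z)=\frac1{L_z}+\max_b\sum_{z'}p(z'\mid z,b)W(z').$$
Fix $y_s$, and take the solution of (3) that uses a maximizing action at every $z$. Multiplying (3) by $W(z')$ and summing over $z'$ gives
$$\sum_zp_0(z;y_s)W(z)=\sum_z\frac{\ell_z}{L_z}\le|Z|.$$

Set $\kappa_z=W(z)/|Z|$. Give $z$ the initial probability $\kappa_zp_0(z;y_s)$, and define
$$P(z'\mid z,b)=p(z'\mid z,b)\,\kappa_{z'}/\kappa_z .$$
The initial probabilities sum to at most one, as does each row of $P$. Send the remaining mass to $\mathsf{end}$. With $\mu(z,b)=\kappa_zm(z,b)$, equations (3) become the equations characterizing occupancy measures of this acyclic MDP. This proves parts 1 and 2.

**Step 3: Rewards.** Unrolling (1) gives $(y_1,\dots,y_H)=o(y_s)+\sum_z\xi_zg_z$ for fixed vectors $g_z$. Set $\psi(z,b)=b\,g_z/\kappa_z$. This gives the identity in part 3.

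The vector $o(y_s)$ is the run with zero controls, so $|\langle w,o(y_s)\rangle|\le H$ for $w\in\mathcal B$. Next take a run with $\ell_z=L_z$, set all controls in later layers to zero, and compare $\xi_z=L_z$ with $\xi_z=-L_z$. Both are runs by invariance, and they differ by $2L_zg_z$. Hence $L_z|\langle w,g_z\rangle|\le H$. Since $\kappa_zL_z\ge1/|Z|$, we obtain $|\langle w,\psi(z,b)\rangle|\le H|Z|$. ∎

## C Proof of Theorem 4.1

The following lemma is also used for stochastic transitions.

**Lemma C.1 (Linear generating measures).** Suppose that $\mathcal M$ is complete and satisfies Assumption 2.1. For each $h$, there are a linear map $C_h$ and a linear map $y\mapsto\rho_{h,y}$ into even signed measures on the unit sphere, both defined on $\operatorname{span}\mathcal Y_{h-1}$, such that
$$\sigma_h(y,\theta):=\langle C_hy,\theta\rangle+\int|\langle u,\theta\rangle|\,d\rho_{h,y}(u)$$
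has the following properties.

1. $\sigma_h(\phi_{h-1}(x,a),\theta)=\mathbb E[\sigma_{K_h(x_h)}(\theta)\mid x,a]$ for all $x,a,\theta$.
2. For $y\in\mathcal Y_{h-1}$, we have $\rho_{h,y}\ge0$ and $\sigma_h(y,\cdot)\le\sigma_{\mathcal Y_h}$.

**Proof.** Fix $(x,a)$ and draw independent successors. The Minkowski averages of their action sets are zonoids. Their support functions converge almost surely to the conditional expectation on a countable dense set of $\theta$. These functions are uniformly Lipschitz, so the convergence is uniform on the sphere. The conditional expectation is therefore the support function of a zonoid. By Fact G.1 it has a center and an even generating measure.

Completeness implies that each linear relation among features also holds among these support functions. Its odd part gives the same relation among centers. Its even part gives the same relation among measures, by the uniqueness in Fact G.1. Centers and measures therefore extend to linear maps, which proves part 1. The conditions in part 2 hold at every feature and are closed and convex in $y$. ∎

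**Proof of Theorem 4.1.** Let $h\ge2$, let $y=\phi_{h-1}(x,a)$, and let $x'$ be the successor. Then $\rho_{h,y}$ generates the segment $K_h(x')$, so it is supported on at most one antipodal pair. At most $d$ features span all the others. By linearity, all measures $\rho_{h,y}$ are supported on a common set of at most $d$ pairs $\{\pm v_z\}$, indexed by $z\in Z_h$. This proves part 1.

Put $F_h=C_h$ and $\ell_z(y)=\rho_{h,y}(\{\pm v_z\})$. By Lemma C.1(2), this is an invariant box system with $s=1$. For $y$ and $x'$ as above, at most one $\ell_z(y)$ is nonzero, and the two features at $x'$ are
$$C_hy\pm\ell_z(y)v_z .$$
Consequently, the feature sequences of trajectories from $(x_1,a_1)$ are exactly the runs from $\phi_1(x_1,a_1)$ with $|\xi_z|=\ell_z$ for all $z$. Under Lemma 4.1, these runs correspond to the occupancy measures of deterministic policies.

Let $\iota_h(x')$ be the index $z$ of the direction of $K_h(x')$. Let $\omega_h(x')$ be $\kappa_z$ times half its length, and let $b_h(x',a')$ be the sign of the chosen endpoint. If the segment is a point, use weight zero and any labels. Parts 2 and 3 now follow from Lemma 4.1.

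If the initial state is fixed, apply the same construction with $s=0$. Then $|Z_1|\le1$, so there are at most $d(H-1)+2\le dH+1$ states. ∎

## D Proof of Theorem 4.2

Set $\eta=\varepsilon/(2H^2(d+2))$ and $\gamma=(d+1)\eta<1$. Let $c_h$ be the centroid of $\mathcal Y_h$. Let $\|\cdot\|_h$ be the norm with unit ball $\mathcal Y_h-\mathcal Y_h$, defined on the span of that set. Its dual norm is the oscillation
$$\operatorname{osc}_h(\theta)=\max_{y\in\mathcal Y_h}\langle\theta,y\rangle-\min_{y\in\mathcal Y_h}\langle\theta,y\rangle .$$

**Step 1: A dominating measure.** Fix $h$ and let $\rho=\rho_{h,c_{h-1}}$. For each Borel set $A$, the function $y\mapsto\rho_{h,y}(A)$ is linear and nonnegative on $\mathcal Y_{h-1}$. Fact G.2 gives $\rho_{h,y}\le(d+1)\rho$ there.

Choose densities $g_y=d\rho_{h,y}/d\rho$ for a basis contained in $\mathcal Y_{h-1}$, and extend them linearly in $y$. Using a countable dense subset of $\mathcal Y_{h-1}$, we find a single null set outside which
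$$0\le g_y(u)\le d+1\qquad\text{for all }y\in\mathcal Y_{h-1}.$$

By Lemma C.1(2), the zonoid with support function $\sigma_h(y,\cdot)$ lies in $\mathcal Y_h$. Comparing widths gives
$$\int|\langle u,\theta\rangle|\,d\rho_{h,y}(u)\le\tfrac12\operatorname{osc}_h(\theta).\tag{4}$$
In particular, $\rho$ is supported on the span of $\mathcal Y_h-\mathcal Y_h$. By Fact G.3, there are at most $d$ vectors $\theta_j$ of oscillation one with $\|u\|_h\le\sum_j|\langle u,\theta_j\rangle|$. Hence $M:=\int\|u\|_h\,d\rho\le d/2$.

**Step 2: Sampling.** If $M=0$, take no samples at this layer. Otherwise draw $u_1,\dots,u_N$ independently from $\|u\|_h\,d\rho/M$, and set $v_i=Mu_i/\|u_i\|_h$.

For $y\in\mathcal Y_{h-1}$ and $\operatorname{osc}_h(\theta)\le1$, the variable $g_y(u_i)|\langle v_i,\theta\rangle|$ lies in $[0,d^2]$. Its mean is the integral in (4), so its variance is at most $d^2/2$. It is $d^2$-Lipschitz in $y$ for $\|\cdot\|_{h-1}$, and in $\theta$ for $\operatorname{osc}_h$.

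Take nets of mesh $\eta/(8d^2)$ for both arguments. There are at most $(24d^2/\eta)^{2d}$ pairs of net points. Apply Bernstein's inequality with deviation $\eta/2$ at each pair. For some $N=O(d^3\eta^{-2}\log(2d/\eta))$, a union bound gives a sample such that, for all $y\in\mathcal Y_{h-1}$ and all $\theta$,
$$\left|\frac1N\sum_{i=1}^Ng_y(u_i)|\langle v_i,\theta\rangle|-\int|\langle u,\theta\rangle|\,d\rho_{h,y}\right|\le\eta\operatorname{osc}_h(\theta).\tag{5}$$

**Step 3: Invariance.** Define a box system with $s=0$, directions $v_i$, and
$$F_h(y)=\gamma c_h+(1-\gamma)C_hy,\qquad \ell_{(h,i)}(y)=(1-\gamma)g_y(u_i)/N .$$
Let $\widehat\sigma_h(y,\cdot)$ be the support function of the set of permitted next values. It is affine in $y$ on $\mathcal Y_{h-1}$. By (5) and Lemma C.1(2),
$$\widehat\sigma_h(y,\theta)\le\sigma_{\mathcal Y_h}(\theta)-\gamma\big(\sigma_{\mathcal Y_h}(\theta)-\langle c_h,\theta\rangle\big)+\eta\operatorname{osc}_h(\theta).$$
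Fact G.2 shows that the expression in parentheses is at least $\operatorname{osc}_h(\theta)/(d+1)$. Thus $\widehat\sigma_h(y,\cdot)\le\sigma_{\mathcal Y_h}$, and the system is invariant.

Both $\langle c_h,\theta\rangle$ and $\sigma_h(y,\theta)$ lie in the range of $\langle\theta,\cdot\rangle$ on $\mathcal Y_h$. Therefore (5) also gives
$$|\widehat\sigma_h(y,\theta)-\sigma_h(y,\theta)|\le(\gamma+\eta)\operatorname{osc}_h(\theta).\tag{6}$$

**Step 4: Values.** Fix $w\in\mathcal B$. Let $\widehat Q_h(y)$ be the best total reward in the box system from layer $h$ onward, given $y_h=y$. Backward induction shows that $\widehat Q_h$ is affine on $\mathcal Y_h$. Invariance gives $|\widehat Q_h|\le H$, so its linear part has oscillation at most $2H$.

By (6) and Lemma C.1(1), the functions $\widehat Q_h\circ\phi_h$ satisfy the Bellman optimality equations of $\mathcal M$ with uniform error at most $2H(\gamma+\eta)=\varepsilon/H$ at layers $0,\dots,H-1$. They are exact at layer $H$. It follows that $|\widehat Q_0(1)-J(w)|\le\varepsilon$, and that their greedy policy is $2\varepsilon$-optimal.

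Lemma 4.1 converts the box system into a tabular model with at most $HN+1$ states and the stated reward bound. ∎

## E Proof of Theorem 4.3

### E.1 Test costs and the width identity

Let $a_v$ be the linear form on $\mathbb R^{dH}$ that reads $\alpha_v$ from the feature at layer $v$. Let $s_e,p_e$ read the last two coordinates at the layer of $e$. Let $\mathcal F$ consist of the forms $\pm a_v$ and, for each $e=(u,v)$, the five forms
$$-s_e,\qquad s_e+p_e,\qquad s_e-p_e,\qquad a_u+p_e,\qquad a_v-p_e .$$
The last four are nonnegative on every trajectory. Note that $|\mathcal F|<10n$.

For $\alpha\in\{0,1\}^n$, consider the trajectory with bits $\alpha$ that makes the following choice at each edge $(u,v)$. It picks $(1,-1)$ if $(\alpha_u,\alpha_v)=(1,0)$, picks $(1,1)$ if $(\alpha_u,\alpha_v)=(0,1)$, and picks $(0,0)$ otherwise. Call $f\in\mathcal F$ *tight* for $\alpha$ if this trajectory minimizes $f$. In particular, $a_v$ is tight when $\alpha_v=0$, and $-a_v$ is tight when $\alpha_v=1$.

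Let $c_\alpha$ be the sum of the tight forms. In $\mathcal M_n$,
$$\min c_\alpha=\sum_{f\text{ tight}}\min f.\tag{7}$$
The *test costs* are the forms in $\mathcal F$ and the $2^n$ forms $c_\alpha$. They all lie in $4\mathcal B$.

For a table $\tau\in\mathbb R^{\mathcal F}$, define
$$\operatorname{wid}_v(\tau)=-\tau(a_v)-\tau(-a_v).$$
Let $\operatorname{med}(\tau)$ be the median of these $n$ numbers, taken as the average of the middle two. For $e=(u,v)$, dropping the subscript on $s$ and $p$, define $R^e_{11}=0$ and
$$\begin{aligned}
R^e_{10}(\tau)&=\tau(s+p)+\tau(-s)-\tau(a_u+p)-\tau(-a_u),\\
R^e_{01}(\tau)&=\tau(s-p)+\tau(-s)-\tau(a_v-p)-\tau(-a_v),\\
R^e_{00}(\tau)&=\tau(s+p)-\tau(s-p)-\tau(a_u+p)+\tau(a_v-p)+\tau(a_u)-\tau(a_v).
\end{aligned}$$
Substitution verifies three facts.

- The functionals $R^e_{ij}$ and $\operatorname{wid}_v$ vanish on every table of the form $f\mapsto f(\psi)$ with $\psi\in\mathbb R^{dH}$.
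- Every form appearing in $R^e_{\alpha_u\alpha_v}$ is tight for $\alpha$.
- The widths satisfy
$$\operatorname{wid}_u-\operatorname{wid}_v=R^e_{10}-R^e_{01}-R^e_{00}.\tag{8}$$

Given $\alpha$, call $R^e_{\alpha_u\alpha_v}$ the *selected* functional of $e$, and set
$$U\tau=\big(R^e_{\alpha_u\alpha_v}(\tau)\big)_{e\in E},\qquad \operatorname{loss}(\tau)=\sum_{f\text{ tight}}\tau(f).$$

### E.2 Choosing the bits

Suppose that there is an $n^{-5}$-model of size at most $2^{c\sqrt n}$. Lemma F.1 replaces it with a layered graph having at most $S=2^{c'\sqrt n}$ nodes and arcs, where $c'=O(c)$. The graph has one root, one sink, and depth $T$ equal to a power of two. At a *decision node*, the policy chooses an arc carrying a vector reward. A *chance node* has two random outgoing arcs and no reward.

Let $V_z(f)$ be the minimum expected total cost $f$ from node $z$. We regard $V_z$ as a table in $\mathbb R^{\mathcal F}$. By Lemma F.1, $|V_z(f)|\le S$, and the minimum of each test cost from the root is within $5n^{-5}$ of its minimum in $\mathcal M_n$. In particular,
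$$\operatorname{med}(V_{\rm root})\ge1-10n^{-5},\qquad V_{\rm sink}=0.\tag{9}$$

A decision arc $z\to z'$ with reward $\psi$ has the *gap table*
$$\delta(f)=f(\psi)+V_{z'}(f)-V_z(f)\ge0 .$$
The tables $V_z$ and $\delta$ do not depend on $\alpha$. By the first two facts in Section E.1, and because each form appears in at most three selected functionals,
$$\operatorname{med}(V_{z'}-V_z)=\operatorname{med}(\delta),\qquad\|U(V_{z'}-V_z)\|=\|U\delta\|\le3\operatorname{loss}(\delta).\tag{10}$$

Call a subspace *admissible* if it is spanned by at most $K$ of the tables $V_z$. Put $\Gamma=3Kn$.

**Lemma E.1.** There is a constant $c_1>0$ such that, for large $n$ and $K\ge1$ with $K\log(nS)\le c_1n$, some $\alpha$ has both of the following properties.

1. Every admissible subspace $\mathcal W$ has a linear functional $\lambda_{\mathcal W}$ with
$$|\operatorname{med}(\tau)-\lambda_{\mathcal W}(\tau)|\le\Gamma\|U\tau\|\qquad\text{for all }\tau\in\mathcal W .$$
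2. Every gap table satisfies $|\operatorname{med}(\delta)|\le2\operatorname{loss}(\delta)$.

**Proof.** Choose $\alpha$ uniformly.

Fix $\mathcal W$ and a list of at most $K$ of the functionals $R^e_{ij}$. Say that the list *covers* a functional if, on $\mathcal W$, that functional is a combination of the list with coefficients in $[-1,1]$. Call an edge *bad* if one of its functionals is not covered.

If more than $\kappa n/4$ edges are bad, they contain a matching of size at least $\kappa n/20$. Each edge of this matching selects an uncovered functional with probability at least $1/4$, independently of the others. The probability that the list covers all selected functionals is then at most $(3/4)^{\kappa n/20}$.

There are at most $(S+1)^K(5n)^K$ choices of subspace and list. For small $c_1$, a union bound shows that the following holds with probability $1-o(1)$: every list that covers all selected functionals has at most $\kappa n/4$ bad edges.

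On this event, fix $\mathcal W$. By Fact G.3, some list of at most $K$ selected functionals covers all the selected ones. For every edge that is not bad, (8) gives
$$|\operatorname{wid}_u(\tau)-\operatorname{wid}_v(\tau)|\le3K\|U\tau\|\qquad\text{for all }\tau\in\mathcal W .$$
Deleting the bad edges leaves a component with more than $n/2$ vertices. Otherwise, applying expansion to every component would show that at least $\kappa n/2$ edges were deleted. Choose $v$ in the large component. More than half of the widths are within $\Gamma\|U\tau\|$ of $\operatorname{wid}_v(\tau)$, so the median is too. Thus $\lambda_{\mathcal W}=\operatorname{wid}_v$ proves part 1.

For part 2, fix $\delta$. At least $n/2$ vertices satisfy $\delta(a_v)+\delta(-a_v)\ge|\operatorname{med}(\delta)|$. At each such vertex, the form with the larger gap is tight with probability $1/2$, independently. Part 2 fails for $\delta$ with probability at most $2^{-n/2}$. A union bound over the at most $S$ arcs completes the proof. ∎

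Set $k=\lceil2+10\log_2S\rceil$ and $K=3k+3$. The lemma applies when $c$ is small enough. Fix the resulting $\alpha$.

Part 1 has the following consequence. If a random table $\tau$ takes values in one fixed admissible subspace, then
$$|\mathbb E\operatorname{med}(\tau)-\operatorname{med}(\mathbb E\tau)|\le2\Gamma\,\mathbb E\|U\tau\|.\tag{11}$$

Run a deterministic Markov policy that minimizes $c_\alpha$. This gives a Markov chain $z_0,\dots,z_T$. Let $\delta_t$ be the gap table used at step $t$, with $\delta_t=0$ at chance nodes. By telescoping, $\mathbb E\sum_t\delta_t(f)$ is the policy's expected cost $f$ minus $V_{\rm root}(f)$. Summing over tight forms and using (7) gives
$$\eta:=3\,\mathbb E\sum_t\operatorname{loss}(\delta_t)=O(n^{-4}).$$

Put $X_t=UV_{z_t}$. For an interval $I=[a,b]$, let $\eta_I$ be the part of $\eta$ contributed by steps $a\le t<b$. At chance nodes the increment of $V_{z_t}$ has mean zero. Hence (10) gives
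$$\mathbb E\big\|\mathbb E[X_b-X_a\mid z_a]\big\|\le\eta_I.\tag{12}$$

### E.3 Removing the martingale motion

For each power of two dividing $T$, partition $[0,T]$ into consecutive intervals of that length. Call this partition a *level*. For $I=[a,b]$, put $D_I=V_{z_b}-V_{z_a}$.

**Lemma E.2.** For each interval $I=[a,b]$ of each level, there is a table $B_I$, determined by $(z_a,z_b)$, with the following properties.

1. $\mathbb E[B_I\mid z_a]=0$.
2. $B_I$ lies in the span of $V_{z_a}$ and at most $k$ other node tables determined by $I$ and $z_a$.
3. The errors $e_I=\mathbb E\|U(D_I-B_I)\|$ sum to $O(kn^{-3})$ over each level.

**Proof.** We have $\|X_t\|\le6S\sqrt{|E|}\le S^2$ for large $n$. Lemma F.2 and (12) give subspaces $L_{I,z}$ of dimension at most $k$ such that, over one level,
$$\sum_I\mathbb E\operatorname{dist}(UD_I,L_{I,z_a})=O(n\eta+S^{-7})=O(n^{-3}).\tag{13}$$

Fix $I$ and condition on $z_a=z$. Let $\Pi$ be the orthogonal projection onto $L_{I,z}$. For each of the finitely many possible increments $D$, set
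$$r(D)=\operatorname{dist}(UD,L_{I,z})+S^{-10}.$$
Apply Fact G.3 to the vectors $\Pi UD/r(D)$. We obtain at most $k$ possible increments $D_j$ and coefficients $|\beta_j(D)|\le1$ such that
$$B'(D)=\sum_j\beta_j(D)\frac{r(D)}{r(D_j)}D_j$$
satisfies $\Pi UB'(D)=\Pi UD$. Bounding the components orthogonal to $L_{I,z}$ gives
$$\|U(D-B'(D))\|\le(k+1)\,r(D).$$

Set $B_I=B'(D_I)-\mathbb E[B'(D_I)\mid z_a]$. Parts 1 and 2 hold by construction. Moreover,
$$U(D_I-B_I)=U(D_I-B')-\mathbb E[U(D_I-B')\mid z_a]+\mathbb E[UD_I\mid z_a].$$
Therefore $e_I\le2(k+1)\mathbb E\,r(D_I)+\eta_I$. A level has at most $S$ intervals, so (13) proves part 3. ∎

### E.4 Dyadic summation

Write $\Delta_I=D_I-B_I$ and $\Lambda_I=\mathbb E\operatorname{med}(\Delta_I)$.

**The whole interval.** Both endpoints of $[0,T]$ are deterministic, so $B_{[0,T]}=0$. By (9),
$$|\Lambda_{[0,T]}|\ge1-10n^{-5}.\tag{14}$$

**Unit intervals.** At a decision node the next node is determined, so $B_I=0$. Then (10) and Lemma E.1(2) give $|\operatorname{med}(\Delta_I)|\le2\operatorname{loss}(\delta_t)$. At a chance node, $\Delta_I$ has conditional mean zero and lies in a fixed admissible subspace, so (11) applies. Combining the two cases,
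$$|\Lambda_I|\le\eta_I+2\Gamma e_I.\tag{15}$$

**Merging two intervals.** Let $I=[a,b]$ have halves $I_1=[a,m]$ and $I_2=[m,b]$. Put
$$N=\Delta_I-\Delta_{I_1}-\Delta_{I_2}=B_{I_1}+B_{I_2}-B_I,\qquad \bar e=e_I+e_{I_1}+e_{I_2}.$$
Then $\mathbb E\|UN\|\le\bar e$.

On every path, the three tables $\Delta_I,\Delta_{I_1},\Delta_{I_2}$ lie in the span of $V_{z_a},V_{z_m},V_{z_b}$ and at most $3k$ further node tables. This span is admissible. Applying Lemma E.1(1) on each path and taking expectations gives
$$|\Lambda_I-\Lambda_{I_1}-\Lambda_{I_2}-\mathbb E\operatorname{med}(N)|\le2\Gamma\bar e .$$

Given $(z_a,z_m)$, the table $N$ lies in one fixed admissible subspace. By the Markov property, its conditional mean is
$$\overline N=B_{I_1}-\mathbb E[B_I\mid z_a,z_m].$$
Given only $z_a$, the table $\overline N$ lies in one fixed admissible subspace and has mean zero. Apply (11) conditionally to $N$, and then to $\overline N$. Since $\mathbb E\|U\overline N\|\le\bar e$, we obtain $|\mathbb E\operatorname{med}(N)|\le4\Gamma\bar e$. Thus
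$$|\Lambda_I-\Lambda_{I_1}-\Lambda_{I_2}|\le6\Gamma(e_I+e_{I_1}+e_{I_2}).\tag{16}$$

**Conclusion.** Sum (15) and (16) over the dyadic tree. There are $1+\log_2T\le k$ levels. Also $\Gamma=O(kn)$ and $k=O(\sqrt n)$. Lemma E.2 therefore gives
$$|\Lambda_{[0,T]}|\le\eta+12\Gamma\sum_Ie_I=O(n^{-4}+k^3n^{-2})=O(n^{-1/2}).$$
This contradicts (14) and proves the first bound of the theorem.

### E.5 Exact tabular models

An exact tabular model can be put in the graph form of Lemma F.1 without sampling, and hence without error. If it has fewer than $2^{cn}$ step-state-action triples, with $c$ small, then Lemma E.1 applies with $K=3$.

Now $\eta=0$. Applying (12) to $[t,T]$ shows that $X_t=0$ almost surely for every $t$. By Lemma E.1(1), the median is therefore linear on the span of the tables of any three nodes visited with positive probability.

It follows that $\operatorname{med}(V_{z_t})$ is preserved in expectation at chance nodes. At decision nodes it changes by $\operatorname{med}(\delta_t)$, which is zero by Lemma E.1(2). It starts at $1$ and ends at $0$, a contradiction. ∎

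# Part III: Auxiliary Results

## F Finite Graphs and Processes with Few States

**Lemma F.1 (Finite graph form).** Suppose that $\mathcal M_n$ has an $n^{-5}$-model of size at most $Q$, where $Q\ge n$ and $n$ is large. Then there is a graph of the form described in Section E.2 with $Q^{O(1)}$ nodes and arcs. At every node, the minimum of each test cost has absolute value at most $4Q^2$. At the root, it is within $5n^{-5}$ of the minimum in $\mathcal M_n$.

**Proof.** Treat the initial distribution as a transition from a root. At each step, Fact G.3 provides at most $Q$ transition measures $P_i$ such that every transition measure at that step equals $\sum_i\beta_iP_i$ with $|\beta_i|\le2$. Let $\nu$ be their average, and let $g_i=dP_i/d\nu\le Q$. Draw $N$ next states $z_j$ from $\nu$, independently across samples and steps.

Let $V$ range over the constant function $1$ and the optimal cost-to-go functions of the test costs at the next step. There are at most $2^{n+1}$ such functions, each bounded by $4Q^2$. By Hoeffding's inequality and a union bound, for some $N=Q^{O(1)}$ there is positive probability that
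$$\left|\frac1N\sum_jg_i(z_j)V(z_j)-\int V\,dP_i\right|\le Q^{-10}$$
for all steps, all $i$, and all $V$.

For each sampled state and each action, let the transition probability to $z_j$ be proportional to $\sum_i\beta_ig_i(z_j)$. This expression is a density of the true transition, so it is almost surely nonnegative on the next sample. Its sample average is $1+O(Q^{-9})$. After normalization, each expectation of $V$ has error $O(Q^{-7})$. Backward induction bounds the error at the root by $O(Q^{-6})\le n^{-5}$. The original model contributes at most $4n^{-5}$, since test costs lie in $4\mathcal B$. The bound $4Q^2$ follows from the horizon and reward bounds.

Finally, replace each transition by a binary tree of chance nodes, and merge the terminal states. Insert zero-reward decision nodes with one outgoing arc to make the graph layered, with depth a power of two. These changes preserve values and increase the graph only polynomially. ∎

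**Lemma F.2 (Few states allow few directions of motion).** Let $z_0,\dots,z_T$ be a process on at most $S$ nodes, each belonging to one time. Let $X_t\in\mathbb R^m$ be a function of $z_t$, with $X_0$ and $X_T$ constant and $\|X_t\|\le S^2$. Partition $[0,T]$ into consecutive intervals $[a,b]$, and suppose that
$$\sum_{[a,b]}\mathbb E\big\|\mathbb E[X_b-X_a\mid z_a]\big\|\le\eta .$$
Then there are subspaces $L_z$ of dimension at most $2+10\log_2S$ such that
$$\sum_{[a,b]}\mathbb E\operatorname{dist}(X_b-X_a,L_{z_a})\le(400m+1)\eta+2S^{-7}.$$

**Proof.** Let $G$ be a standard Gaussian vector in $\mathbb R^m$, conditioned on $\|G\|\le r:=2\sqrt m$. It has mean zero, and its density is at most twice the Gaussian density. We couple $G$ with the node at each interval endpoint in turn, always preserving both marginal laws. Start with any coupling at time $0$, and suppose that the coupling with $z_a$ has been chosen.

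Call a node *rare* if its probability is below $S^{-10}$. For a rare node $z$, set $L_z=\{0\}$, and make $z_b$ and $G$ conditionally independent given $z_a=z$. Rare nodes contribute at most $S\cdot S^{-10}\cdot2S^2=2S^{-7}$ to the desired sum.

**The subspace.** Let $z$ be a node that is not rare. Let $\Sigma$ be the covariance of $G$ given $z_a=z$. Let $L_z$ be the span of its eigenvectors with eigenvalue below $1/25$, and put $q=\dim L_z$.

By Markov's inequality, the projection of $G$ onto $L_z$ lies within $\sqrt{2q/25}$ of its conditional mean with conditional probability at least $1/2$. For $q\ge1$, a ball of this radius in $\mathbb R^q$ has Gaussian measure at most
$$(2\pi)^{-q/2}\,(2\pi e/q)^{q/2}\,(2q/25)^{q/2}=(2e/25)^{q/2}\le2^{-q}.$$
The conditional density of $G$ is at most $2S^{10}$ times the Gaussian density. Hence $1/2\le2S^{10}2^{-q}$, which gives the dimension bound.

**The next coupling.** Continue to condition on $z_a=z$. Let $\Pi$ be the orthogonal projection onto $L_z^\perp$, and define
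$$\xi=\Pi(X_b-\mathbb EX_b),\qquad g=\frac{\xi}{\|\xi\|}-\mathbb E\frac{\xi}{\|\xi\|},\qquad G'=\Sigma^{-1}\Pi(G-\mathbb EG).$$
Here $0/0=0$, and the inverse is taken on $L_z^\perp$. Both $g$ and $G'$ have mean zero. They satisfy $\|g\|\le2$ and $\|G'\|\le50r$.

Give $(z_b,G)$ the density $1+\langle g,G'\rangle/(100r)$ relative to the product of their conditional laws. This density is nonnegative and preserves both marginals. Since $\mathbb E[G'G^\top]=\Pi$ and $\mathbb E\langle g,\Pi X_b\rangle=\mathbb E\|\xi\|$, the new coupling satisfies
$$\mathbb E\langle X_b,G\rangle=\langle\mathbb EX_b,\mathbb EG\rangle+\frac{\mathbb E\|\xi\|}{100r}.$$

**Summation.** Put $\xi=0$ at rare nodes and average over $z_a$. Because $\|G\|\le r$,
$$\mathbb E\langle X_b,G\rangle-\mathbb E\langle X_a,G\rangle\ge\frac{\mathbb E\|\xi\|}{100r}-r\,\mathbb E\big\|\mathbb E[X_b-X_a\mid z_a]\big\|.$$
The left sides telescope to zero, since $X_0,X_T$ are constant and $\mathbb EG=0$. Therefore $\sum\mathbb E\|\xi\|\le100r^2\eta=400m\eta$. At nodes that are not rare,
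$$\operatorname{dist}(X_b-X_a,L_{z_a})\le\|\xi\|+\big\|\mathbb E[X_b-X_a\mid z_a]\big\|.$$
Adding the contribution of rare nodes completes the proof. ∎

## G Standard Facts

**Fact G.1 (Zonoids; Schneider, 2014, Section 3.5).** A compact convex set $K$ is a zonoid if and only if $\sigma_K(\theta)=\langle c,\theta\rangle+\int|\langle u,\theta\rangle|\,d\rho(u)$ for a vector $c$ and a finite, nonnegative, even measure $\rho$ on the unit sphere. A finite even signed measure for which this integral vanishes for all $\theta$ is zero.

**Fact G.2 (Centroids; Schneider, 2014, Section 2.3).** Let $c$ be the centroid of a compact convex set $Y\subset\mathbb R^d$, taken within its affine hull. Every affine function $f\ge0$ on $Y$ satisfies $\max_Yf\le(d+1)f(c)$.

**Fact G.3 (Barycentric spanners and Auerbach bases; see Awerbuch and Kleinberg, 2008).** A compact set spanning a space of dimension $k$ contains a basis in which all its elements have coefficients in $[-1,1]$. For a bounded set, the same holds with $[-2,2]$. Applied to the unit ball of a norm, this gives functionals $\theta_1,\dots,\theta_k$ of dual norm one with $\|u\|\le\sum_j|\theta_j(u)|$.
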